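# Pipelined Training with Nonsmooth Losses: A Cube-Root Law for the Cost of Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

A training pipeline computes its gradients at stale parameters. Guarantees for such pipelines usually need a smooth loss, which ReLU networks do not have. We show that Diversely Stale Parameters (DSP) can converge to a non-critical point on two piecewise linear blocks. We then determine, up to logarithmic factors, what staleness costs without smoothness or convexity.

Consider a $G$-Lipschitz stochastic loss with $d$ parameters and initial gap $D\ge G\delta$, in a black-box model where each pipeline step evaluates one fresh batch. With $K$ equal blocks, finding a Goldstein $(\delta,\varepsilon)$-stationary point takes
$$\tilde\Theta\left(\frac{D}{\delta\varepsilon}\left(\frac{G^2}{\varepsilon^2}+K\min\Big\{d^{1/3},\frac{G^2}{\varepsilon^2}\Big\}\right)\right)$$
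steps, provided $d$ and $G/\varepsilon$ exceed a squared logarithm of the problem parameters. The upper bound is attained by a new method, **Reweighted Stale Parameters** (RSP). The lower bound holds for every randomized method in the model, and its second term holds even with exact gradients.

## 1 Introduction

Model parallelism places consecutive blocks of a network on different devices. Backpropagation leaves most of them waiting, so practical systems keep several batches in flight. Each batch then starts before its predecessors have updated the model. The central question is how many devices can be added before this staleness cancels the gain.

GPipe [2] updates after a group of micro-batches, PipeDream [3] stores old weights, and SpecTrain [4] predicts future ones. Xu, Huo and Huang [1] introduced Layer-wise Staleness and DSP, which recomputes each block at its current parameters. They identify the gradient at the current parameters as the one to aim for, and use smoothness to show that DSP approximates it. They leave open how to cope with many more blocks. Recent analyses of pipelines [5, 6] also work with smooth losses.

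For Lipschitz nonconvex losses, the standard goal is Goldstein stationarity [7, 8]. Cutkosky, Mehta and Orabona [9] reach it with $O(DG^2/(\delta\varepsilon^3))$ sequential stochastic gradients. They also prove a matching stochastic lower bound in high dimension for a range of parameters. Run directly on $K$ blocks, their method takes $K$ times that many pipeline steps, so it gives no speedup.

The closest work is by Colin, Dos Santos and Scaman [10]. Their pipeline method takes time
$$\tilde O\left(\frac{DG\sqrt d}{\delta\varepsilon^2}\Big(\frac{G^2}{\varepsilon^2}+K\Big)\right),\tag{1}$$
and they note that nonconvex lower bounds are missing. For convex losses, $d^{1/3}$ appears in Nemirovski's parallel lower bound [11] and in the upper bounds of [12, 13]. Those algorithms rely on convex acceleration.

We obtain $d^{1/3}$ without convexity and prove that it is the right dependence. Our contributions are:

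- On piecewise linear blocks, DSP can fail to approach a critical point, for every positive staleness (§2).
- RSP keeps the optimal sequential sample count and pays for staleness only in an additive term (§3, §4.1). It improves the first term of (1) by a factor $\sqrt d\,G/\varepsilon$ and the second by at least $d^{1/6}G/\varepsilon$.
- We prove a black-box lower bound in terms of Layer-wise Staleness (§4.2). Under the size conditions in the abstract, it matches RSP up to logarithms whenever a constant fraction of the parameters has staleness comparable to the maximum. For equal blocks, the best worst-case speedup is $\tilde\Theta(\min\{K,\,1+G^2/(\varepsilon^2d^{1/3})\})$.

**Borrowed ideas.** RSP uses the online-to-nonconvex conversion of [9], which [14] combined with smoothing. It also uses the Gaussian reweighting of [13] and weight prediction as in [4]. The new step is a damping of the momentum, similar in form to Lookahead [15], which makes the trajectory provably predictable.

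The lower bound uses random hidden directions [11], gated chains [16] and Bernoulli masking [17]. Its new parts are a bounded function that hides a slope for many rounds, and a way to chain many such functions in a fixed dimension. The chain spaces its records like an exponential histogram [18].

## 2 Background

As in [1], the parameters are $x=(x_0,\dots,x_{K-1})\in\mathbb R^d$, with $x_k\in\mathbb R^{d_k}$. Block $k$ computes $h_{k+1}=f_k(h_k;x_k)$. Let $F(x;\xi)$ be the loss on batch $\xi$, and let $f=\mathbb E F(\cdot;\xi)$. Training starts at $x=0$.

Write $\partial f$ for the Clarke subdifferential. A point $x$ is **$(\delta,\varepsilon)$-stationary** if the compact convex set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$$
contains a vector of norm at most $\varepsilon$.

**Pipeline model.** Fix a Layer-wise Staleness $\Delta t=\Delta t_0\ge\dots\ge\Delta t_{K-1}\ge0$. In step $n$, a fresh independent batch $\xi_n$ is fed with Forward Parameters $y^n$. The *answer* consists of the value, the Clarke subdifferential and, if it exists, the gradient of $F(\cdot;\xi_n)$ at $y^n$.

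A *pipeline method* chooses $y^n_k$ as a measurable function of a random seed and the answers to batches $1,\dots,n-1-\Delta t_k$. Its output may depend on the seed and all answers. We count steps, and do not charge for the optimizer's arithmetic or communication.

Any loss can be realized by blocks $f_k(h;x_k)=(h,x_k)$ followed by $F$. On this network the block Jacobians are constant, so DSP and weight stashing both return a subgradient at the Forward Parameters. Our lower bound therefore covers both. It does not cover methods that reuse batches or evaluate the loss outside the pipeline.

The DSP gradient of block 0 multiplies the Jacobian at the current parameters by an error gradient computed from the Forward Parameters. Across a kink, this product can point the wrong way however close the two parameter values are.

**Proposition 1.** *For every $\Delta t\ge1$ there is a two-block piecewise linear network with one parameter and loss $f(x)=\max\{x,-1\}$ with the following property. Let $1>\alpha_0\ge\alpha_1\ge\cdots$, with $\alpha_n\le2\alpha_{n+1}$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. From all but countably many positive starting points, DSP with exact gradients and learning rates $\alpha_n$ converges to $0$, where $f'=1$.*

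All proofs not given in the text are in the appendices.

## 3 Reweighted Stale Parameters

RSP predicts where the parameters will be and evaluates the network near the prediction. It then corrects each gradient by one scalar.

### 3.1 Predicted Forward Parameters

Training is divided into $J$ phases of $R$ rounds, and each round feeds $B$ batches. A round starts from parameters $\bar x$ and a momentum $\bar u$ with $\|\bar u\|\le1$. Its $i$-th batch uses
$$y^i=c^i+sZ_i,\qquad c^i=\bar x+(i-1+\lambda_i)\,\alpha\bar u,\tag{2}$$
where $Z_i\sim N(0,I_d)$ and $\lambda_i\sim\mathrm{Unif}[0,1]$ are fresh and independent. These points can be regenerated from $\bar x$, $\bar u$ and a seed, so no per-batch weights need to be stored.

### 3.2 RSP Gradient

When batch $i$ is applied, the actual parameters and momentum are $x^i$ and $u^i$. We want the gradient at $w^i=x^i+\lambda_i\alpha u^i$, and we use
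$$g^i=\exp\Big(\langle Z_i,e^i\rangle-\tfrac12\|e^i\|^2\Big)\,\nabla F(y^i;\xi_i),\qquad e^i=\frac{w^i-c^i}{s}.\tag{3}$$
The gradient in (3) exists almost surely, by Rademacher's theorem. For ReLU networks, backpropagation returns it almost surely [19].

### 3.3 Batch Pipeline

Let $\Pi$ be the projection onto the unit ball. Start with $\bar x=0$. At the beginning of each phase, record $\bar x$ and set $\bar u=0$. Each round runs as follows.

1. Feed $B$ batches according to (2), and wait $\Delta t$ further steps for the answers.
2. Set $x^1=\bar x$, $u^1=\bar u$ and $i=1$.
3. While $i\le B$ and $\|u^i-\bar u\|\le r$, set
$$x^{i+1}=x^i+\alpha u^i,\qquad u^{i+1}=\Pi(u^i-\eta g^i),$$
and increase $i$ by one. Discard any batches that remain.
4. Set $\bar x\leftarrow x^i$ and $\bar u\leftarrow(\bar u+u^i)/2$.

The output is one of the $J$ recorded points, chosen uniformly. Step 3 needs the per-batch gradients and, for each batch, a constant number of scalars summed across blocks.

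The parameters are
$$d_*=\big(\sqrt d+\sqrt{2\ln(4G/\varepsilon)}\big)^2,\qquad T_0=\lceil(72G/\varepsilon)^2\rceil,$$
$$R=\min\{\lceil(144d_*)^{1/3}\rceil,T_0\},\qquad B=\lceil T_0/R\rceil,\qquad T=RB,$$
$$s=\frac{\delta}{2\sqrt{d_*}},\quad \alpha=\frac{\delta}{2T},\quad \eta=\frac1{G\sqrt T},\quad r=\frac{12}{\sqrt R},\quad J=\Big\lceil\frac{4D\sqrt T}{G\delta}\Big\rceil.$$

The cube root arises as follows. A round travels a distance of order $\delta/R$. The averaging in step 4 forces the momentum to change by only $O(R^{-1/2})$ in most rounds. The prediction error is then $O(\delta R^{-3/2})$. Reweighting tolerates an error of $s\approx\delta/\sqrt d$, and equating the two gives $R\approx d^{1/3}$.

## 4 Convergence Analysis

**Assumption 1 (Lipschitz losses).** $F$ is jointly measurable, and $F(\cdot;\xi)$ is $G(\xi)$-Lipschitz on $\mathbb R^d$ with $\mathbb E\,G(\xi)^2\le G^2$.

**Assumption 2 (Bounded gap).** The loss $f$ is finite and $f(0)-\inf f\le D$.

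Let $\phi(x)=\mathbb E f(x+sZ)$ be the smoothed loss. For $\phi$, staleness causes no bias.

**Lemma 1.** *Under Assumption 1, suppose batch $i$ is applied. Conditionally on $\lambda_i$ and on all randomness of earlier batches,*
$$\mathbb E\,g^i=\nabla\phi(w^i),\qquad \mathbb E\|g^i\|^2\le3G^2.$$

### 4.1 Upper Bound for RSP

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\varepsilon\le G$ and $G\delta\le D$. With probability at least $2/3$, RSP outputs a $(\delta,\varepsilon)$-stationary point of $f$. It uses*
$$O\left(\frac{D}{\delta\varepsilon}\left(\frac{G^2}{\varepsilon^2}+\Delta t\,\min\Big\{\big(d+\ln\tfrac G\varepsilon\big)^{1/3},\frac{G^2}{\varepsilon^2}\Big\}\right)\right)$$
*steps, with an absolute constant.*

### 4.2 Lower Bound for Pipeline Methods

Put $d_{\le k}=d_0+\dots+d_k$ and $\ell=\log_2\big(2+d(1+\Delta t)D/(\delta\varepsilon)\big)$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose $G\delta\le D$, $G/\varepsilon\ge C\ell^2$, and $k$ is a block with $d_{\le k}\ge C\ell^2$. Consider any randomized pipeline method that uses*
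$$N\le\frac{c}{\ell^5}\cdot\frac{D}{\delta\varepsilon}\left(\frac{G^2}{\varepsilon^2}+(1+\Delta t_k)\min\Big\{d_{\le k}^{1/3},\frac{G^2}{\varepsilon^2}\Big\}\right)$$
*steps. There is a loss satisfying Assumptions 1 and 2 on which its output is $(\delta,\varepsilon)$-stationary with probability at most $1/5$. If $N$ satisfies the bound with the first summand removed, the loss can be taken independent of $\xi$.*

### 4.3 Optimal Speedup

In this subsection, assume $G\delta\le D$, $G/\varepsilon\ge C\ell^2$ and $d\ge2C\ell^2$. The notation $\tilde\Theta$ hides powers of $\ell$. Optimality refers to success probability $2/3$ on every loss satisfying Assumptions 1 and 2.

**Corollary 1 (Pipeline depth).** *For $K$ equal blocks with $\Delta t_k=2(K-1-k)$, the optimal number of steps is*
$$\tilde\Theta\left(\frac{D}{\delta\varepsilon}\Big(\frac{G^2}{\varepsilon^2}+K\min\Big\{d^{1/3},\frac{G^2}{\varepsilon^2}\Big\}\Big)\right).$$
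*If a step costs $1/K$ of a serial forward and backward pass, the speedup over the optimal one-device method is*
$$\tilde\Theta\Big(\min\Big\{K,\ 1+\frac{G^2}{\varepsilon^2d^{1/3}}\Big\}\Big).$$

*Proof.* Use Theorem 1, and Theorem 2 with $k=\lceil K/2\rceil-1$. For this $k$ we have $d_{\le k}\ge d/2$ and $1+\Delta t_k\ge K$. For the speedup, compare with the case $K=1$. ∎

**Corollary 2 (Parallel rounds).** *With $Q$ simultaneous queries per round, and $\ell$ evaluated at $\Delta t=Q-1$, the optimal number of rounds is*
$$\tilde\Theta\left(\frac{D}{\delta\varepsilon}\Big(\frac{G^2}{Q\varepsilon^2}+\min\Big\{d^{1/3},\frac{G^2}{\varepsilon^2}\Big\}\Big)\right).$$

*Proof.* RSP uses $JR\lceil B/Q\rceil$ such rounds. Conversely, a pipeline with uniform staleness $Q-1$ simulates a round in $2Q-1$ steps, so Theorem 2 applies. ∎

**Remark 1.** Linear speedup extends to about $G^2/(\varepsilon^2d^{1/3})$ blocks. When $d\ge(G/\varepsilon)^6$, pipelining gains only logarithmic factors in the worst case.

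## 5 Conclusion

For Lipschitz nonconvex losses and equal blocks, we have determined the black-box cost of staleness up to logarithmic factors, in the parameter range of §4.3. Prediction, reweighting and damped momentum attain it, whereas DSP itself can fail.

The bounds need not match when almost all parameters lie in blocks of small staleness. The Lipschitz assumption is global, and particular architectures may allow faster methods. We have not tested RSP experimentally or optimized its constants.

## A DSP at a Kink

*Proof of Proposition 1.* Write $m=\Delta t$ and $a=(m+3)/2$, and let med denote the median. Block 0 outputs $h=(x,|x|)$. Block 1 outputs the loss
$$\max\{-1,\ (1-a)h_1+a\operatorname{med}(-h_2,2h_1,h_2)\}.$$
Since $\operatorname{med}(-|x|,2x,|x|)=x$, the total loss is $\max\{x,-1\}$.

At a nonzero Forward Parameter $x'>-1$, the error gradient is $(1-a,\ a\operatorname{sgn}x')$. The Jacobian at a current value $x\ne0$ is $(1,\operatorname{sgn}x)$. Taking $x^n=x^0$ for $n\le0$, DSP becomes
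$$x^{n+1}=\begin{cases}x^n-\alpha_n&\text{if }x^nx^{n-m}>0,\\ x^n+(m+2)\alpha_n&\text{if }x^nx^{n-m}<0.\end{cases}$$
Only countably many starting points lead to an iterate equal to zero.

Suppose $x^n<0$ and the previous $m$ iterates are positive, as holds for the first negative iterate. Then $x^n>-\alpha_{n-1}\ge-2\alpha_n$, so $x^{n+1}>m\alpha_n$. Hence $x^{n+1},\dots,x^{n+m+1}$ are positive. By induction, this describes every negative iterate. In particular, all iterates exceed $-1$.

Negative iterates occur infinitely often, because $\sum_n\alpha_n=\infty$. From a negative iterate $x^n$ until the next one, upward moves occur only at times $n$ and $n+m$. The iterates in this stretch therefore lie in $(-2\alpha_n,\,2(m+2)\alpha_n)$, and they converge to $0$. ∎

## B Basic Lemmas

The function $\phi$ is continuously differentiable. By Rademacher's theorem and dominated convergence,
$$\nabla\phi(x)=\mathbb E\nabla f(x+sZ)=\mathbb E\nabla F(x+sZ;\xi).$$

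*Proof of Lemma 1.* Earlier batches determine $x^i$, $u^i$ and whether batch $i$ is applied. We have
$$w^i-c^i=\alpha\sum_{j<i}(u^j-\bar u)+\alpha\lambda_i(u^i-\bar u).$$
Since $u^1=\bar u$, this vector has norm at most $\alpha(B-1)r$. That is zero if $B=1$. Otherwise $R^3\ge144d_*$, and $\alpha Br=6\delta R^{-3/2}\le s$. Thus $\|e^i\|\le1$.

The scalar in (3) is the density of $N(e^i,I)$ relative to $N(0,I)$. Under the former law, $c^i+sZ_i\sim N(w^i,s^2I)$, which gives the mean. The scalar is conditionally independent of $\xi_i$ and has second moment $\exp(\|e^i\|^2)\le3$. Finally, $\|\nabla F(y^i;\xi_i)\|\le G(\xi_i)$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, $\phi(0)-\inf\phi\le2D$. If $\|w-x\|\le\delta/2$, then $\operatorname{dist}(\nabla\phi(w),\partial_\delta f(x))\le\varepsilon/2$.*

*Proof.* We have $\inf\phi\ge\inf f$ and $\phi(0)\le f(0)+Gs\sqrt d\le f(0)+D$.

Gaussian concentration gives $\Pr(s\|Z\|>\delta/2)\le\varepsilon/(4G)$. Conditionally on the complementary event, the mean of $\nabla f(w+sZ)$ lies in $\partial_\delta f(x)$. Conditioning changes the mean by at most $2G\cdot\varepsilon/(4G)$. ∎

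Call a round *cut* if it applies fewer than $B$ batches.

**Lemma 3.** *In a phase with $X$ cut rounds,*
$$\sum\langle g^i,u^i\rangle\le-\Big\|\sum g^i\Big\|+\frac1\eta\Big(1-\frac{r^2X}{4}\Big)+\frac\eta2\sum\|g^i\|^2,$$
*where the sums run over the batches applied in that phase.*

*Proof.* Fix $v$ with $\|v\|\le1$. Since projection is nonexpansive,
$$\langle g^i,u^i-v\rangle\le\frac{\|u^i-v\|^2-\|u^{i+1}-v\|^2}{2\eta}+\frac\eta2\|g^i\|^2.$$
Let $\hat u$ be the last momentum in a round, and let $\bar u^+=(\bar u+\hat u)/2$. Over that round, the fractions sum to
$$\frac{\|\bar u-v\|^2-\|\hat u-v\|^2}{2\eta}=\frac{\|\bar u-v\|^2-\|\bar u^+-v\|^2}{\eta}-\frac{\|\hat u-\bar u\|^2}{4\eta},$$
by the parallelogram identity. The first term on the right telescopes over the phase to at most $\|v\|^2/\eta\le1/\eta$. In a cut round, $\|\hat u-\bar u\|>r$. The resulting inequality holds for all $v$ in the unit ball, and we choose the $v$ that minimizes $\langle\sum g^i,v\rangle$. ∎

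## C Upper Bound for RSP

*Proof of Theorem 1.* For one phase, let $S=\sum\nabla\phi(w^i)$, summed over the applied batches. By Lemma 1, $\sum g^i-S$ is a sum of at most $T$ martingale differences, each with second moment at most $3G^2$. Hence $\mathbb E\|\sum g^i-S\|\le G\sqrt{3T}$.

Averaging over $\lambda_i$ shows that, given earlier batches, $\alpha\langle g^i,u^i\rangle$ has conditional mean $\phi(x^{i+1})-\phi(x^i)$. Take expectations in Lemma 3, and use $\sqrt3+1+\frac32\le5$:
$$\mathbb E\Big[\frac{\|S\|}{G\sqrt T}+\frac{r^2X}{4}\Big]\le5+\frac{\mathbb E[\phi(x^{\rm start})-\phi(x^{\rm end})]}{\alpha G\sqrt T}.$$
Average over the $J$ phases. The last term telescopes, and by Lemma 2 its average is at most $2D/(J\alpha G\sqrt T)\le1$.

For a uniformly chosen phase, the bracket is therefore nonnegative with mean at most $6$. With probability at least $2/3$ it is at most $18$. On that event,
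$$\|S\|\le18G\sqrt T,\qquad X\le72/r^2=R/2.$$
At least $T/2$ batches were then applied in the phase. So the average of their $\nabla\phi(w^i)$ has norm at most $36G/\sqrt T\le\varepsilon/2$.

Each $w^i$ is within $T\alpha=\delta/2$ of the recorded point $x$. By Lemma 2 and convexity, this average is within $\varepsilon/2$ of $\partial_\delta f(x)$. Thus $x$ is $(\delta,\varepsilon)$-stationary.

The number of steps is $J(T+R\Delta t)$. Here $T\le2T_0$, $J=O(D/(\delta\varepsilon))$ and $d_*=O(d+\ln(G/\varepsilon))$. ∎

## D Lower Bound for Pipeline Methods

We build a bounded *puzzle* that takes $P$ rounds to solve, and then force $M$ puzzles to be solved in order.

Set $\delta_0=1/2000$ and $\varepsilon_0=1/25$. A function $\psi$ has *rate at least $a$* along $e$ on a ball if $\psi(z+\lambda e)\ge\psi(z)+a\lambda$ whenever $\lambda\ge0$ and both points lie in the ball. *Rate at most $a$* is defined in the same way. We use the following test.

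**(★)** If a Lipschitz function $f$ has rate at most $-\|e\|/20$ along some $e\ne0$ on the ball of radius $2\delta_0$ about $x$, then $x$ is not $(\delta_0,\varepsilon_0)$-stationary.

Indeed, every Clarke subgradient $g$ at an interior point of that ball satisfies $\langle g,e\rangle\le-\|e\|/20$, and so do convex combinations of such subgradients.

### D.1 One puzzle

Fix an integer $P\ge1$ and put $\gamma=10^{-3}P^{-3/2}$. Let $v_1,\dots,v_{P+1}\in\mathbb R^m$ be orthonormal, and write $v_*=v_{P+1}$. For $z\in\mathbb R^m$, put
$$b_i=\langle v_i,z\rangle\ \ (i\le P),\qquad b_{P+1}=\frac{\langle v_*,z\rangle}{\sqrt P},\qquad z_\perp=z-\sum_{i\le P}b_iv_i.$$
Starting from $A_{P+1}=b_{P+1}$, define
$$A_i=\operatorname{med}(A_{i+1}-\gamma,\ b_i,\ A_{i+1}+\gamma),\qquad i=P,\dots,1.$$
Finally, set
$$U=\sqrt P\,A_1,\qquad W=\|z_\perp\|^2+\sum_{i\le P}\min\{b_i^2,\gamma^2\},$$
$$\Phi=\max\{0,\ \ 16-W/4,\ \ 20+U-W/2\}.$$
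We call the last two expressions the *outer* and *inner* branches. The function $U$ is uniformly close to $\langle v_*,z\rangle$, but it reveals $v_1,v_2,\dots$ one at a time.

**Lemma 4.** *The function $\Phi$ takes values in $[0,21]$ and is $10\sqrt P$-Lipschitz. On any ball of radius $10^{-3}$ it varies by at most $0.1$, and one of the following holds on that ball:*

- *(a) $\Phi\ge20.4$.*
- *(b) $\Phi$ has rate at least $1/4$ along some $e$ with $\|e\|\le\sqrt2$.*
- *(c) Along some unit vector, $\Phi$ has rate at least $0$ and the Euclidean norm has rate at most $-1/2$.*

*Proof.* Write $\rho=\|z_\perp\|$. Since $|A_i-A_{i+1}|\le\gamma$,
$$|U-\langle v_*,z_\perp\rangle|\le10^{-3},\qquad 0\le W-\rho^2\le10^{-3}.$$
The outer and inner branches are thus within $0.002$ of $16-\rho^2/4$ and $20.5-\|z_\perp-v_*\|^2/2$, respectively. The second of these minus the first equals $4+\langle v_*,z_\perp\rangle-\rho^2/4$. It follows that:

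- the inner branch is the maximum when $\rho\le2.4$;
- the inner branch is below the outer one when $\rho\ge6.5$;
- the outer branch is positive when $\rho\le7.9$;
- $\Phi=0$ when $\rho\ge8$.

So $\Phi$ is within $0.002$ of an $8$-Lipschitz function with values in $[0,20.5]$. This gives the range and the variation bound. Each $A_i$ is $1$-Lipschitz, and $W$ is $17$-Lipschitz where $\rho\le8.1$. This gives the Lipschitz bound.

Now let $z$ be the centre of the ball, $\rho=\|z_\perp\|$, and $z'$ any point of the ball.

*Case 1: $\|z_\perp-v_*\|\le0.3$.* The inner branch gives (a).

*Case 2: $\|z_\perp-v_*\|>0.3$ and $\rho\le7$.* Put
$$\hat e=\frac{v_*-z_\perp}{\|v_*-z_\perp\|},\qquad e=\hat e+\frac{\langle v_*,\hat e\rangle}{\sqrt P}\sum_{i\le P}v_i.$$
Then $\|e\|\le\sqrt2$. Moving along $e$ changes all of $b_1,\dots,b_{P+1}$ at the same speed. Medians commute with translation, so $U$ has derivative exactly $\langle v_*,\hat e\rangle$ along $e$.

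Along any line in direction $e$, the derivative of $W$ is almost everywhere within $2\gamma\sqrt P\le0.002$ of $2\langle z'_\perp,\hat e\rangle$. The inner branch therefore has rate at least $0.3-0.002>1/4$.

The outer branch matters only if $\rho>2.3$. In that case $-\langle z_\perp,\hat e\rangle\ge(\rho^2-\rho)/(\rho+1)>0.9$, so its rate also exceeds $1/4$. The zero branch is inactive on the ball. This gives (b).

*Case 3: $\rho>7$.* On the ball, $\Phi=\max\{0,16-W/4\}$. Along any line in direction $-z$, the derivative of $W$ is almost everywhere
$$-2\langle z'_\perp,z_\perp\rangle-2\sum_{i\le P:\ |b_i'|<\gamma}b_i'b_i\ \le\ -2\rho(\rho-10^{-3})+2\cdot10^{-3}\gamma\sqrt P<0.$$
Also $\langle z',z\rangle\ge\frac12\|z'\|\|z\|$. Thus (c) holds along $-z/\|z\|$. ∎

For $1\le\nu\le P+1$, let $\rho_\nu(z)$ be the distance from $z$ to $\operatorname{span}(v_1,\dots,v_{\nu-1})$. Put $\theta=\gamma/25$. Call $z$ **$\nu$-blind** if $|\langle v_i,z\rangle|\le\theta\rho_\nu(z)$ for all $i\ge\nu$. This property is invariant under scaling of $z$.

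Define $\Phi^{[\nu]}$ like $\Phi$, with two changes. Start the recursion at $A_\nu=b_\nu$, and replace $W$ by $W_\nu=\|z\|^2-\sum_{i<\nu}(b_i^2-\gamma^2)_+$. Then $\Phi^{[\nu]}$ depends only on $v_1,\dots,v_\nu$.

**Lemma 5.** *If $z$ is $\nu$-blind, then $\Phi=\Phi^{[\nu]}$ and $\Phi<20.1$ in a neighbourhood of $z$.*

*Proof.* First suppose $\rho_\nu\le10$. Near $z$ we have $|b_i|<\gamma/2$ for all $i\ge\nu$. Downward induction gives $A_i=b_i$ for these $i$, and also $W=W_\nu$. Moreover, $\Phi(z)\le20+10\theta+10^{-3}<20.1$.

Now suppose $\rho_\nu>10$. Then $\|z_\perp\|^2\ge(1-P\theta^2)\rho_\nu^2>81$, so $\Phi$ vanishes near $z$. Since $W_\nu\ge\rho_\nu^2$, the outer branch of $\Phi^{[\nu]}$ is negative at $z$. Its inner branch is at most $20+\sqrt P\theta\rho_\nu+10^{-3}-\rho_\nu^2/2<0$. So $\Phi^{[\nu]}$ also vanishes near $z$. ∎

### D.2 A long chain in a fixed dimension

Let $M=2^L$ with $L\ge1$. For each *date* $\tau\in\{1,\dots,M\}$, take a puzzle $\Phi^\tau$ with its own orthonormal frame. The variable $x$ consists of a clock $t\in\mathbb R$ and registers $z_{l,o}\in\mathbb R^m$, for $0\le l\le L$ and $0\le o\le9$.

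A *key* is a pair $\kappa=(l,j)$ with $l\ge0$, $j\ge1$ and $j2^l\le M$. Its level is $l$ and its date is $\tau(\kappa)=j2^l$. Its score is
$$\Phi_\kappa(x)=\Phi^{\tau(\kappa)}\big(2^{-l}z_{l,\,j\bmod10}\big).$$
With clip denoting projection onto $[0,1]$, put
$$q_\kappa=\operatorname{clip}\big(10(\Phi_\kappa-20.1)\big),\qquad p_\kappa=\operatorname{clip}\big(10(\Phi_\kappa-20.3)\big).$$

Let $\chi$ equal $1$ on $[-2,5]$, vanish outside $[-3,6]$, and be linear on the two remaining intervals. Set $\chi_\kappa=\chi(2^{-l}t-j)$.

Write $\kappa'\to\kappa$ if their levels differ by at most one and $\tau(\kappa)\le\tau(\kappa')+1$. In particular, $\kappa\to\kappa$. The gate of $\kappa$ is
$$\omega_\kappa=\mathbf 1\{\tau(\kappa)=1\}+\sum_{\kappa'\to\kappa}\chi_{\kappa'}q_{\kappa'}.$$

For $l\ge0$, put $a_l=2^{l+1}-2$ and
$$\mu_l(\sigma)=\begin{cases}0&\text{if }\sigma\le0,\\ 1-p_{(l,\lceil\sigma/2^l\rceil)}&\text{if }(l,\lceil\sigma/2^l\rceil)\text{ is a key},\\ 1&\text{otherwise.}\end{cases}$$
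The hard function is
$$f=10^5L\,H+\frac1{10}\sum_{l,o}\|z_{l,o}\|-V,\tag{4}$$
where
$$H=-\frac t2+\sum_{l\ge0}\int_{t-a_{l+1}}^{t-a_l}\mu_l(\sigma)\,d\sigma,\qquad V=\sum_{\kappa=(l,j)}2^l\chi_\kappa\omega_\kappa\Phi_\kappa.$$
The sum in $H$ is locally finite.

The term $H$ rewards advancing the clock, and charges for past time that no solved key covers. Older time is covered by coarser keys, so only $O(L)$ registers are needed. The term $V$ makes a puzzle visible once its gate opens.

**Lemma 6.** *The function $f$ is $O(L^2\sqrt P)$-Lipschitz, and $f(0)-\inf f=O(LM)$. As a function of $t$, $V$ is $4\cdot10^4L$-Lipschitz.*

*Proof.* Key $(l,j)$ enters $H$ only if $2^{-l}t-j\in[-1,4]$, and enters $V$ only if $2^{-l}t-j\in[-3,6]$. So at any $t$, at most ten keys per level matter, with at most one in each register.

It follows that $\omega_\kappa\le31$ and $|\partial_t\omega_\kappa|\le60\cdot2^{-l}$. Hence
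$$|\partial_tV|\le10(L+1)\cdot21\cdot91\le4\cdot10^4L.$$

For fixed registers and almost every $t$,
$$\partial_tH=-\tfrac12+\mu_0(t)+\sum_{l\ge1}\big[\mu_l(t-a_l)-\mu_{l-1}(t-a_l)\big].\tag{5}$$
The brackets vanish for $l\ge L+2$, so $|\partial_tf|=O(L^2)$.

As a function of a single level-$l$ score, each of $H$ and $V$ is $O(2^l)$-Lipschitz. By Lemma 4, $f$ is then $O(L\sqrt P)$-Lipschitz in each of the $10(L+1)$ registers. This proves the Lipschitz bound.

Finally, $f(0)\le0$ and $V=O(M)$. Since $\mu_l(\sigma)=1$ for $\sigma>M$, we also have $H\ge-t/2+(t-M)_+\ge-M/2$. ∎

**Lemma 7.** *Every $(\delta_0,\varepsilon_0)$-stationary point $x$ of $f$ satisfies $\Phi_{(0,M)}(x)\ge20.4$.*

*Proof.* Let $\mathcal B$ be the ball of radius $2\delta_0$ about $x$, and let $I$ be the range of the clock on $\mathcal B$. Call a key $(l,j)$ *current* if $2^{-l}t-j\in[-1,4]$ for some $t\in I$. Call it *solved* if its score is at least $20.4$ throughout $\mathcal B$.

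A current key has $\chi_\kappa=1$ on $\mathcal B$, and no other key of its register affects $f$ there. Every key that appears in (5) for some $t\in I$ is current.

*Step 1: a current key with $\omega_\kappa\ge1$ on $\mathcal B$ is solved.* Its register enters $f$ only through its norm and through $\Phi_\kappa$. Both $H$ and $-V$ are nonincreasing in each score. Raising $\Phi_\kappa$ by $\lambda$ within $\mathcal B$ raises $V$ by at least $2^l\lambda$.

Apply Lemma 4 to the register scaled by $2^{-l}$. In case (b), $f$ has rate at most $\sqrt2/10-1/4<-\sqrt2/20$ along $e$. In case (c), it has rate at most $-1/20$ along a unit vector. Both contradict (★), so (a) holds.

*Step 2: solved keys propagate.* If a current key has score above $20.3$ somewhere in $\mathcal B$, its score is at least $20.2$ everywhere in $\mathcal B$. Then $q_\kappa=1$, and since $\kappa\to\kappa$, the key is solved by Step 1. So each current key is either solved, with $p_\kappa=q_\kappa=1$ on $\mathcal B$, or has $p_\kappa=0$ on $\mathcal B$.

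Step 1 also shows that if $\kappa'\to\kappa$, both keys are current, and $\kappa'$ is solved, then $\kappa$ is solved.

*Step 3: the brackets in (5) are nonnegative on $\mathcal B$.* Let $\sigma=t-a_l$. The claim is clear if $\sigma\le0$ or $\mu_l(\sigma)=1$. Otherwise $(l,\lceil\sigma/2^l\rceil)$ is a solved key. The pair $(l-1,\lceil\sigma/2^{l-1}\rceil)$ has no later date, so it is a key, and it is solved by Step 2. The bracket is then zero.

*Step 4: the clock gives a descent direction.* Suppose $\Phi_{(0,M)}(x)<20.4$. If $\mu_0(t)=1$ for all $t\in I$, then $\partial_tH\ge1/2$ on $\mathcal B$.

Otherwise there is $t'\in I$ such that $t'\le0$ or $(0,\lceil t'\rceil)$ is solved. Then $t'\le M-1$, so $I\subset(-\infty,M)$.

Take any positive $t\in I$. The key $(0,\lceil t\rceil)$ is solved: either its date is $1$, or it receives an arrow from the solved key $(0,\lceil t'\rceil)$. For $l\ge1$ with $t>a_l$, the pair $(l,\lceil(t-a_l)/2^l\rceil)$ has date less than
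$$t-a_l+2^l=t-a_{l-1}.$$
This is at most the date of the corresponding pair at level $l-1$. By induction on $l$, all these pairs are solved keys.

Hence $\mu_l(t-a_l)=0$ for all $l$. The same is trivially true for $t\le0$. So $\partial_tH\le-1/2$ on $\mathcal B$.

In both cases, Lemma 6 shows that $f$ has rate at most $-10^4L$ along one of the two clock directions. This contradicts (★). ∎

### D.3 One hidden vector per round

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $m=\lceil C_0P^3\ln(2QPM)\rceil$, and draw the $M$ frames independently and uniformly. Any method that makes $PM$ adaptive rounds of at most $Q$ queries to $f$ outputs a $(\delta_0,\varepsilon_0)$-stationary point with probability at most $1/10$.*

*Proof.* Fix the seed. Treat the output as a query in round $PM+1\le(P+1)M$. Order the hidden vectors by date and then by index, so that position $n=(\tau-1)(P+1)+\nu$ holds vector $\nu$ of frame $\tau$.

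Obtain $f^{[n]}$ from (4) by setting $p_\kappa=q_\kappa=0$ for all keys of date at least $\tau$, and replacing $\Phi^\tau$ by its truncation at $\nu$. Keys of date greater than $\tau$ then have zero gates. So $f^{[n]}$ depends only on the first $n$ hidden vectors.

Consider a simulated run in which round $n$ is answered using $f^{[n]}$. Its queries in round $n$ depend only on the first $n-1$ hidden vectors. Let $\mathcal E$ be the event that, in each round $n$, every register of every query is $\nu$-blind for frame $\tau$ and $1$-blind for all later frames.

Given the first $n-1$ hidden vectors, each remaining vector is uniform on the unit sphere orthogonal to the revealed vectors of its own frame. That subspace has dimension at least $m-P$. By concentration on the sphere, each required inequality fails with probability at most $2e^{-(m-P)\theta^2/2}$. Therefore
$$\Pr(\mathcal E^c)\le(QPM+1)\cdot10(L+1)\cdot(P+1)M\cdot2e^{-(m-P)\theta^2/2}.$$
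Since $\theta^2$ is a constant multiple of $P^{-3}$, this is at most $1/10$ for large $C_0$.

On $\mathcal E$, Lemma 5 shows that $f=f^{[n]}$ near every query of round $n$. The two functions give the same answers there, so by induction the true and simulated runs coincide. Lemma 5 also gives $\Phi_{(0,M)}<20.1$ at the output. By Lemma 7, the output is not stationary. ∎

### D.4 Proof of Theorem 2

Rescale the function to
$$\tilde f(x)=\frac{\varepsilon\delta}{\varepsilon_0\delta_0}\,f\Big(\frac{\delta_0x}{\delta}\Big).$$
A point $x$ is $(\delta,\varepsilon)$-stationary for $\tilde f$ exactly when $\delta_0x/\delta$ is $(\delta_0,\varepsilon_0)$-stationary for $f$. For an absolute constant $C_1$, the function $\tilde f$ has:

- gap at most $C_1\varepsilon\delta LM$;
- Lipschitz constant at most $C_1\varepsilon L^2\sqrt P$;
- at most $C_1LP^3\ln(2QPM)$ variables.

Let $M$ be the largest power of two not exceeding $c_1D/(\delta\varepsilon\ell)$, for a small absolute constant $c_1$. Since $D/(\delta\varepsilon)\ge G/\varepsilon\ge C\ell^2$, we have $M\ge2$ when $C$ is large. Also $L\le\ell$, so the gap is at most $D$.

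*The staleness term.* Put $Q=1+\Delta t_k$ and
$$P=\Big\lfloor c_2\min\Big\{\Big(\frac{d_{\le k}}{\ell^2}\Big)^{1/3},\ \frac{G^2}{\varepsilon^2\ell^4}\Big\}\Big\rfloor.$$
Here $\ln(2QPM)\le2\ell$. For small $c_2$, the function $\tilde f$ is therefore $G$-Lipschitz and has at most $d_{\le k}$ variables. For large $C$, we have $P\ge1$.

Place these variables in blocks $0,\dots,k$, ignore all other coordinates, and take $F(\cdot;\xi)=\tilde f$. Group the steps into consecutive windows of length $Q$. The relevant coordinates of each query depend only on answers from earlier windows. By Lemma 8, the success probability is at most $1/10$ whenever $N\le QPM$. Moreover,
$$QPM\ge\frac{c_3}{\ell^5}\cdot\frac{D}{\delta\varepsilon}\,(1+\Delta t_k)\min\Big\{d_{\le k}^{1/3},\frac{G^2}{\varepsilon^2}\Big\}$$
for an absolute constant $c_3>0$.

*The sample term.* Take $P=Q=1$. Then $\tilde f$ has at most $d$ variables and is $G_0$-Lipschitz, where $G_0=C_1\varepsilon\ell^2\le G$. Put $\pi=G_0^2/G^2$ and
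$$F(x;\xi)=\frac{\xi}{\pi}\,\tilde f(x),\qquad\xi\sim\mathrm{Bernoulli}(\pi).$$
This loss has mean $\tilde f$ and satisfies Assumption 1.

Suppose $N\le M/(10\pi)$. By Markov's inequality, at most $M$ batches have $\xi=1$ with probability at least $9/10$. Given any such sequence of batches, the method makes at most $M$ adaptive queries to $\tilde f$, because all other answers are zero. By Lemma 8, its overall success probability is at most $1/5$. Moreover,
$$\frac{M}{10\pi}\ge\frac{c_4}{\ell^5}\cdot\frac{DG^2}{\delta\varepsilon^3}$$
for an absolute constant $c_4>0$.

With $c=\frac12\min\{c_3,c_4\}$, the hypothesis on $N$ puts us in at least one of these two cases. If the first summand is removed, we are in the staleness case, where the loss does not depend on $\xi$. Averaging over the random frames gives a fixed loss with the claimed success probability. ∎
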